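# Limits of Weight-Based Rounding for Weighted Correlation Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds for weighted correlation clustering on instances that satisfy probability and triangle inequality constraints. For these instances, Ostovari and Zarei (2025) obtained a 1.6-approximation with QuickCluster. This algorithm adds each vertex to the cluster of a random pivot independently, with a probability given by a rounding function of the edge weight. They showed that their triangle-based analysis cannot give 1.55, which leaves open how good the algorithm itself can be. We prove three unconditional results:

- For every rounding function, the approximation factor of QuickCluster exceeds 1.51. Hence it cannot match the LP-based factor 1.5 of Chawla et al. (2015). The factor exceeds 1.46 even if the pivots are chosen optimally.
- The integrality gap of the standard LP on these instances is at least $(15+6\sqrt{14})/31>1.208$. This improves the bound $6/5$ of Chawla et al. (2015).
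- Every randomized algorithm that sees only which of the two weights of each pair is larger has approximation factor at least $(5+4\sqrt2)/7>1.522$, whatever its running time.

## 1 Introduction

An instance of weighted correlation clustering consists of a set $V$ of $n$ vertices and, for each unordered pair $ij$, a similarity weight $w^+_{ij}\ge0$ and a difference weight $w^-_{ij}\ge 0$. A clustering $C$ is a partition of $V$. It pays $w^-_{ij}$ for each pair that it keeps together and $w^+_{ij}$ for each pair that it separates. We write $cost(C)$ for the total, and $OPT$ for the smallest cost of a clustering.

We call an instance *metric* if it satisfies the probability constraints $w^+_{ij}+w^-_{ij}=1$ and the triangle inequality constraints $w^-_{ik}\le w^-_{ij}+w^-_{jk}$. Such instances arise in Clustering Aggregation (Gionis et al., 2007). From now on, the *weight* of a pair is $w_{ij}=w^-_{ij}$.

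A *rounding function* is any function $g:[0,1]\to[0,1]$. Given $g$, QuickCluster repeats the following step until no vertex remains.

1. Choose a pivot $p$ uniformly among the remaining vertices.
2. Let each other remaining vertex $i$ join $p$ independently with probability $1-g(w_{ip})$.
3. Output the resulting cluster and remove it.

We denote the output by $QC$. The algorithm takes $O(n^2)$ time and solves no linear program. This paper asks how far its approximation factor on metric instances can be reduced.

### 1.1 Related works

The standard relaxation of the problem (Charikar et al., 2005) is

$$
\begin{array}{lll}
\text{minimize} & \sum_{i<j}\big((1-x_{ij})w_{ij}+x_{ij}(1-w_{ij})\big)\\
\text{subject to} & x_{ik}\le x_{ij}+x_{jk} &\text{for all distinct } i,j,k,\\
& 0\le x_{ij}\le 1 &\text{for all pairs } ij.
\end{array}\tag{1}
$$

We denote its optimal value by $LP$, so that $LP\le OPT$.

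Ailon et al. (2008) gave a 2-approximation for metric instances by pivoting in the *majority graph*, whose edges are the pairs with $w_{ij}\le1/2$. Chawla et al. (2015) rounded LP (1) within a factor of 1.5. They also proved that its integrality gap on metric instances is at least $6/5$, and we know of no later improvement to this bound.

Ostovari and Zarei (2025) introduced QuickCluster. They found a piecewise linear function $h$ for which $E[cost(QC)]\le1.6\cdot LP$ on metric instances. Their proof checks one inequality for each triple of vertices, and they showed that no rounding function satisfies these inequalities with a factor $\alpha\le1.55$. This does not give a hard instance, because the excess on one triple can be offset by slack on the others. Without the triangle inequality, their factor 3 is already known to be optimal for the method: Fischer et al. (2025) give unweighted instances on which every pivot order has ratio $3-o(1)$.

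Stronger relaxations give better factors for unweighted instances. These include $1.485+\varepsilon$ (Cao et al., 2024), $1.387$ (García-Soriano and Schohn, 2026), and a constant just below $4/3$ (Azizeddin and Kipouridis, 2026). A reduction of Chawla et al. transfers them to probability constraints with an arbitrarily small loss.

Lower bounds for unweighted instances do not transfer to metric ones, since an unweighted metric instance has optimum zero. The metric problem is APX-hard (Bonizzoni et al., 2008). Davies et al. (2026) showed that threshold pivoting has an unbounded ratio on metric instances in an adversarial order. Here the order is random, or is chosen in the algorithm's favor.

### 1.2 Our Contributions

Our main result is that the best approximation factor of QuickCluster on metric instances, over all rounding functions, lies between 1.51 and 1.6. When the cost is compared with $LP$, as in the analysis of Ostovari and Zarei, the best factor lies between 1.54 and 1.6. We do not assume that $g$ is monotone or continuous, and it may depend on $n$.

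We then bound what can be gained from correlated rounding, from better pivots, and from tuning $g$ to the instance. Finally, we prove two bounds that do not depend on pivoting. Table 1 lists the results. We do not claim that any of the constants is tight.

**Table 1.** Lower bounds on metric instances. A dash means that we know of no earlier bound for that setting.

| Setting | Previous bound | Our bound |
|---|---|---|
| QuickCluster with any $g$ | – | 1.51 (Theorem 3) |
| The same, compared with $LP$ | 1.55, for the triangle-based analysis only | 1.54, for every analysis (Theorem 3) |
| A new $g$ drawn in each step from a fixed distribution | – | 1.39 (Theorem 4) |
| Any $g$, with optimal pivots | – | 1.46 (Theorem 6) |
| $g$ tuned to the instance, with $g(1)=1$ | – | $7/5$ (Theorem 7) |
| Both $g$ and the pivots tuned, with $g(1)=1$ | – | $4/3$ (Theorem 7) |
| Integrality gap of LP (1) | 1.2 | 1.208 (Theorem 9) |
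| Any algorithm that sees only the majority graph | – | 1.522 (Theorem 10) |

The bounds for pivoting all come from one family of instances with two weights. Consider a weight $\theta$ slightly below $1/2$. If $g(\theta)$ is near $1/2$, the algorithm splits groups of identical vertices. If it is small, the algorithm merges vertices at distance $2\theta$. If it is large, the algorithm separates vertices at distance $\theta/2$. For a suitable $\theta$, these three ranges cover all values of $g(\theta)$.

## 2 Our Hard Instances

Let $0\le c\le1$ and $0\le d\le\min\{2c,1\}$. The instance $B_m(c,d)$ has two *sides* of $m$ vertices each. The $m^2$ *cross pairs* have weight $c$, and the $N=m(m-1)$ *inner pairs* have weight $d$. Every triangle has weights $(d,d,d)$ or $(c,c,d)$, so the instance is metric.

Two members of this family have appeared before. The gap instance of Chawla et al. (2015) is $B_m(1/3,2/3)$. The instance $B_m(c,0)$ is a blow-up of the triple $(c,c,0)$, which both they and Ostovari and Zarei (2025) use to constrain rounding functions.

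Suppose a clustering $C$ keeps $X$ cross pairs and $Y$ inner pairs together. Comparing it with the clustering into singletons gives

$$
cost(C)=(1-c)m^2+(1-d)N-(1-2c)X+(2d-1)Y. \tag{2}
$$

Comparing it with the single cluster gives

$$
cost(C)=cm^2+dN+(1-2c)(m^2-X)+(1-2d)(N-Y). \tag{3}
$$

For $0\le c\le 1$ and $0\le\theta\le1/2$, we have

$$
\begin{array}{ll}
OPT\le\min\{c,1-c\}\,m^2 &\text{on } B_m(c,0),\\
OPT\le\tfrac32\theta\, m^2 &\text{on } B_m(\theta/2,\theta),\\
OPT\le(2-3\theta)\,m^2 &\text{on } B_m(\theta,2\theta),\\
LP\le(\tfrac32-2\theta)\,m^2 &\text{on } B_m(\theta,2\theta).
\end{array}\tag{4}
$$

The first bound uses the single cluster or the two sides. The second uses the single cluster, and the third uses singletons. The fourth uses $x_{ij}=1/2$ on cross pairs and $x_{ij}=1$ on inner pairs.

On $B_m(c,d)$, a vertex on the side opposite to the pivot joins with probability $u=1-g(c)$. A vertex on the pivot's side joins with probability $v=1-g(d)$. The next two lemmas allow $(u,v)$ to be random. In each step it is drawn from a fixed distribution, independently of the pivot and of the past. Given $(u,v)$, the vertices join independently.

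**Lemma 1.** *If $v=1$ with probability one, then on $B_m(c,0)$,*

$$
E[cost(QC)]=\big(c+(1-2c)E[1-u]\big)m^2+E[u(1-u)]\,N .
$$

*Proof.* The first cluster contains the pivot's side and $K$ vertices of the other side. Given $u$, the variable $K$ is binomial with parameters $m$ and $u$. The remaining vertices, if any, form the second cluster. Thus $X=mK$ and $N-Y=K(m-K)$. Since $E[K(m-K)\mid u]=Nu(1-u)$, the claim follows from (3). ∎

In general the process takes many steps, and the two sides shrink at different rates. We avoid following it by counting cross pairs. As in Ailon et al. (2008), pairs that contain the pivot are counted separately.

**Lemma 2.** *Suppose $E[u]>0$, and let $r=E[u+v-uv]$. On $B_m(c,d)$, the clustering $QC$ satisfies*

$$
E[X]\le\frac{E[uv]}{r}\,m^2+2m,\qquad
E[Y]\ge\frac{E[u^2]}{2r}\,m^2-\frac{E[u^2]}{E[u]^2}\,m .
$$

*Proof.* Consider a step that starts with $a$ and $b$ vertices on the two sides. On average over the pivot, $2ab/(a+b)$ of the remaining cross pairs contain the pivot, and $ab(a+b-2)/(a+b)$ do not. Let $Q$ and $P$, respectively, be the expected sums of these two quantities over all steps.

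A remaining pair is *decided* when at least one of its vertices is removed. A cross pair that contains the pivot is always decided, and it is kept together with probability $E[u]$. Any other cross pair is decided with probability $r$ and kept together with probability $E[uv]$. Every pair is decided exactly once, so

$$
m^2=Q+rP,\qquad E[X]=E[u]\,Q+E[uv]\,P .
$$

The quantity $E[u]\,Q$ is the expected number of vertices that join a pivot of the opposite side. Hence $E[u]\,Q\le2m$. Together with $P\le m^2/r$, this proves the first bound.

The average number of remaining inner pairs on the side opposite to the pivot is

$$
\frac{a}{a+b}\binom b2+\frac{b}{a+b}\binom a2=\frac12\cdot\frac{ab(a+b-2)}{a+b}.
$$

Each of these pairs enters the new cluster with probability $E[u^2]$. Therefore

$$
E[Y]\ge \frac{E[u^2]\,P}{2}=\frac{E[u^2]\,(m^2-Q)}{2r}.
$$

The second bound follows from $Q\le2m/E[u]$ and $r\ge E[u]$. ∎

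When $u$ and $v$ are constants, Lemma 2 gives

$$
E[X]\le vm^2+2m,\qquad E[Y]\ge\frac{u^2}{2(u+v-uv)}\,m^2-m. \tag{5}
$$

For $u=0$ we have $X=0$, so both bounds remain valid if the fraction is read as zero.

## 3 A Lower Bound for Every Rounding Function

**Theorem 3.** *There is an $m_0$ such that, for every $m\ge m_0$ and every rounding function $g$:*

1. *some metric instance with $2m$ vertices has $E[cost(QC)]>1.51\cdot OPT$;*
2. *some metric instance with $2m$ vertices has $E[cost(QC)]>1.54\cdot LP$.*

*Proof.* If $g(0)>0$, the algorithm has positive expected cost on $B_m(0,0)$, where $OPT=LP=0$. So assume $g(0)=0$. We use the parameters

$$
(\theta,\gamma_1,\gamma_2,t_0)=
\begin{cases}
(0.476,\ 0.346,\ 0.7,\ 0.013)&\text{for part 1},\\
(0.46,\ 0.333,\ 0.7,\ 0.024)&\text{for part 2}.
\end{cases}
$$

Put $\gamma=g(\theta)$ and $t=1-g(2\theta)$. At least one of the following four cases applies. All error terms are uniform in $g$.

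*Case 1: $\gamma_1\le\gamma\le\gamma_2$.* Take $B_m(\theta,0)$. By Lemma 1, the expected cost is

$$
\big(\theta+\gamma(2-2\theta-\gamma)\big)m^2-O(m).
$$

The leading coefficient is concave in $\gamma$. By (4), the ratio to $OPT$ is at least $R_1-O(1/m)$, where

$$
R_1=1+\min_{z\in\{\gamma_1,\gamma_2\}}\frac{z(2-2\theta-z)}{\theta}.
$$

*Case 2: $t\ge t_0$.* Take $B_m(2\theta,0)$. By Lemma 1, the expected cost is

$$
\big(1-2\theta+t(4\theta-t)\big)m^2-O(m).
$$

By concavity and (4), the ratio to $OPT$ is at least $R_2-O(1/m)$, where

$$
R_2=1+\min_{z\in\{t_0,1\}}\frac{z(4\theta-z)}{1-2\theta}.
$$

*Case 3: $\gamma>\gamma_2$.* Take $B_m(\theta/2,\theta)$, on which $v=1-\gamma$. Whatever the value of $g(\theta/2)$, inequality (5) gives $E[m^2-X]\ge\gamma m^2-2m$. The last term of (3) is nonnegative, so the expected cost is at least

$$
\big(\tfrac32\theta+(1-\theta)\gamma_2\big)m^2-O(m).
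$$

The ratio to $OPT$ is at least $R_3-O(1/m)$, where

$$
R_3=1+\frac{2(1-\theta)\gamma_2}{3\theta}.
$$

*Case 4: $\gamma<\gamma_1$ and $t<t_0$.* Take $B_m(\theta,2\theta)$ and put $s_1=1-\gamma_1$. On this instance $u>s_1$ and $v<t_0$. The function

$$
\frac{u^2}{u+v-uv}=\frac{u}{1+v(1/u-1)}
$$

is increasing in $u$ and nonincreasing in $v$. Thus (5) gives $E[X]\le t_0m^2+2m$ and $E[Y]\ge ym^2-m$, where

$$
y=\frac{s_1^2}{2(s_1+t_0-s_1t_0)}.
$$

By (2), the expected cost is at least $\kappa m^2-O(m)$, where

$$
\kappa=2-3\theta+(4\theta-1)y-(1-2\theta)t_0. \tag{6}
$$

By (4), the relevant ratio is at least $R_4-O(1/m)$. Here $R_4=\kappa/(2-3\theta)$ in part 1, and $R_4=\kappa/(\tfrac32-2\theta)$ in part 2.

Appendix A evaluates these numbers. In part 1 all four exceed 1.51. In part 2 all four exceed 1.54, and in Cases 1–3 we also use $LP\le OPT$. ∎

Case 1 also shows that the analysis of Ostovari and Zarei is almost exact for their own function. That function has $h(0)=0$ and $h(0.45)=5/14$. On $B_m(0.45,0)$, its ratio is therefore at least $701/441-O(1/m)$, and $701/441>1.589$.

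One way to avoid splitting identical vertices is to correlate their decisions, for example through a common random radius. The next theorem covers such rules.

**Theorem 4.** *Fix a probability distribution on rounding functions. Suppose that each step of QuickCluster uses a new independent sample $g$ from it. Then some metric instance has $E[cost(QC)]>1.39\cdot OPT$.*

*Proof.* Suppose that the algorithm is a $(1+\beta)$-approximation with $\beta=0.39$. The two-vertex instances with weights 0 and 1 have optimum zero. Hence $g(0)=0$ and $g(1)=1$ with probability one.

Let $U=1-g(1/4)$ and $S=1-g(1/2)$. We use (4) and let $m\to\infty$ on three instances.

- On $B_m(1/4,0)$, Lemma 1 gives $2E[1-U]\le\beta$. Hence $E[U]\ge0.805$.
- On $B_m(1/2,0)$, Lemma 1 gives $E[S]-E[S^2]\le\beta/2$.
- On $B_m(1/2,1)$, the cost is $m^2/2+Y$. Lemma 2 with $(u,v)=(S,0)$ gives $E[S^2]\le\beta E[S]$. This also holds if $E[S]=0$.

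The last two inequalities imply $E[S]\le\beta/(2-2\beta)<0.32$.

Now take $B_m(1/4,1/2)$, on which $(u,v)=(U,S)$. In Lemma 2 we have $E[uv]/r\le E[S]/E[U]<0.4$. By (3), the expected cost is at least $(0.75+0.3)m^2-O(m)$, while $OPT\le0.75\,m^2$. The ratio is at least $1.4-O(1/m)$, a contradiction. ∎

## 4 A Lower Bound for Every Choice of Pivots

We now allow the pivots to be chosen after all random choices have been revealed. Give each pair an independent uniform number $\xi_{ij}\in[0,1)$. Let $H_g$ be the graph whose edges are the pairs with $\xi_{ij}<1-g(w_{ij})$.

A *pivot clustering* of $H_g$ is obtained by repeatedly choosing any remaining vertex and removing it, together with its remaining neighbors, as a cluster. No pair is examined twice, so uniformly random choices give the output distribution of QuickCluster.

**Lemma 5.** *Fix $0<\varepsilon<1$ and consider $B_m(c,d)$. With probability $1-e^{-\Omega(m)}$, the following hold simultaneously for all $g$ and all pivot clusterings of $H_g$, where $u=1-g(c)$ and $v=1-g(d)$.*

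1. *$X\le(v+\varepsilon)m^2$.*
2. *If $v\le u$, then $Y\ge\big(\frac{u}{2(2-u)}-\varepsilon\big)m^2$.*
3. *If $v=1$, then $|X-um^2|\le\varepsilon m^2$ and $N-Y\ge(u(1-u)-\varepsilon)m^2$.*

*Proof.* Choose $k$ with $(1-\varepsilon/4)^k\le\varepsilon/2$. Let $\eta>0$ be a constant that is sufficiently small in terms of $\varepsilon$ and $k$.

Fix a side and $j\le k$ distinct vertices, $i$ of which lie on that side. Count the other vertices of the side that are adjacent to none of these $j$ vertices. For fixed $(u,v)$, this count is binomial with $m-i$ trials and success probability

$$
\pi=(1-v)^i(1-u)^{j-i}.
$$

Apply Hoeffding's inequality and a union bound over the $O(m^k)$ choices of vertices and over a sufficiently fine fixed grid of pairs $(u,v)$. Each count is monotone in $u$ and $v$, and $\pi$ is $k$-Lipschitz in each variable. So the estimates extend from the grid to all of $[0,1]^2$. With probability $1-e^{-\Omega(m)}$, every count is therefore within $\eta m$ of $\pi m$. Assume that this event holds.

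In particular, the number $K$ of neighbors of any vertex on the opposite side satisfies $|K-um|\le\eta m$. If $v=1$, then $X=mK$ and $N-Y=K(m-K)$, where $K$ refers to the first pivot. This proves part 3.

Suppose $u<\varepsilon/4$. Then part 2 is trivial. A cluster of size $\ell$ contains at most $\ell(u+\eta)m$ cross pairs, so $X\le2(u+\eta)m^2\le\varepsilon m^2$. This proves part 1 in this case.

Now suppose $u\ge\varepsilon/4$, and consider the first $k$ pivots. If the process stops earlier, extend the sequence by arbitrary distinct vertices and regard their clusters as empty. After $j$ steps, the sizes of the two sides are within $\eta m$ of $a_jm$ and $b_jm$. Here $a_0=b_0=1$, and each step multiplies the number for the pivot's side by $1-v$ and the other number by $1-u$.

Put $r=u+v-uv$, so that $a_jb_j=(1-r)^j$. The $j$th cluster contains $\big(uv(1-r)^{j-1}+O(\eta)\big)m^2$ cross pairs. At most $\big((1-r)^k+O(\eta)\big)m^2$ cross pairs remain after $k$ steps. Since $r\ge u$,

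$$
\frac{X}{m^2}\le\frac{uv}{r}+(1-r)^k+O(k\eta)\le v+\varepsilon .
$$

If $v\le u$, then $\min\{a_j,b_j\}\ge(1-u)^j$. So the $j$th cluster takes at least $\big(u(1-u)^{j-1}-2\eta\big)m$ vertices from the side opposite to its pivot. For large $m$, this gives

$$
\frac{Y}{m^2}\ge\frac12\sum_{j=1}^k u^2(1-u)^{2j-2}-O(k\eta)
=\frac{u\big(1-(1-u)^{2k}\big)}{2(2-u)}-O(k\eta)
\ge\frac{u}{2(2-u)}-\varepsilon. \qquad ∎
$$

**Theorem 6.** *For every rounding function $g$, there are metric instances with $2m$ vertices on which, with probability $1-e^{-\Omega(m)}$, every pivot clustering of $H_g$ costs more than $1.46\cdot OPT$.*

*Proof.* If $g(0)>0$, take $B_m(0,0)$. With probability $1-e^{-\Omega(m)}$, no vertex of $H_g$ is adjacent to all the others. Every pivot clustering then has positive cost, while $OPT=0$.

Otherwise, use the four cases and instances of Theorem 3 with

$$
(\theta,\gamma_1,\gamma_2,t_0)=(0.49,\ 0.324,\ 0.69,\ 0.005).
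$$

In Cases 1 and 2, part 3 of Lemma 5 and equation (3) give the same cost bounds as before, up to $O(\varepsilon)m^2$. In Case 3, part 1 of Lemma 5 does the same.

In Case 4 we have $v<t_0<s_1<u$. Parts 1 and 2 of Lemma 5, together with (2), give a cost of at least $(\kappa-O(\varepsilon))m^2$. Here $\kappa$ is given by (6) with $y=s_1/(2(2-s_1))$, and we set $R_4=\kappa/(2-3\theta)$.

By Appendix A, all of $R_1,\dots,R_4$ exceed 1.46. A sufficiently small $\varepsilon$ completes the proof. ∎

The failure probability is exponentially small, so the bound also holds for the best of $e^{o(n)}$ independent runs.

So far the instance has depended on $g$. The next theorem reverses this order, and so applies to algorithms that choose $g$ after reading the input. It assumes $g(1)=1$, which means that a pivot never attracts a vertex at distance 1.

**Theorem 7.** *There are metric instances $I_m$ and $J_m$, with $4m$ and $34m$ vertices and with weights in $\{1/4,1/2,1\}$, that have the following properties.*

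1. *On $I_m$, every $g$ with $g(1)=1$ has $E[cost(QC)]\ge(7/5-2/m)\cdot OPT$.*
2. *Fix $\delta>0$. On $J_m$, with probability $1-e^{-\Omega(m)}$, all pivot clusterings of all graphs $H_g$ with $g(1)=1$ cost at least $(4/3-\delta)\cdot OPT$.*

*Proof.* Let $I_m$ consist of one copy of $B_m(1/2,1)$ and one copy of $B_m(1/4,1/2)$. Let $J_m$ consist of nine copies of the first instance and eight copies of the second. Pairs in different copies have weight 1, which preserves the triangle inequality. By (4), we have $OPT\le\frac54m^2$ on $I_m$ and $OPT\le\frac{21}2m^2$ on $J_m$.

Since $g(1)=1$, the algorithm acts on each copy separately. By (2), a copy of the first type costs $\frac12m^2+Y$. By (3), a copy of the second type costs $\frac34m^2-\frac12m+\frac12(m^2-X)$. Put $s=1-g(1/2)$. The first type has $(u,v)=(s,0)$, and the second has $v=s$.

By (5), the expected cost on $I_m$ is at least

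$$
\Big(\frac54+\frac s2+\frac{1-s}2\Big)m^2-\frac52m=\frac74m^2-\frac52m .
$$

This proves part 1. For part 2, apply Lemma 5 to all 17 copies. Up to an error of $O(\varepsilon)m^2$, the cost on $J_m$ is at least

$$
\Big(\frac{21}2+\frac{9s}{2(2-s)}+4(1-s)\Big)m^2=\Big(14+\frac{(2s-1)^2}{2-s}\Big)m^2\ge14m^2 .
$$

Since $14=\frac43\cdot\frac{21}2$, a sufficiently small $\varepsilon$ proves part 2. ∎

## 5 Lower Bounds Beyond Pivoting

The instances in this section are random. We use the following standard concentration bound.

**Lemma 8.** *Let $\chi_{ij}\in\{0,1\}$ be independent random variables, one for each pair of $n$ vertices. With probability $1-o(1)$, every clustering $C$ satisfies*

$$
\Big|\sum_{ij\text{ together in }C}\big(\chi_{ij}-E[\chi_{ij}]\big)\Big|\le n^{3/2}\sqrt{\ln n}.
$$

*Proof.* By Hoeffding's inequality, a fixed clustering violates the bound with probability at most $2n^{-4n}$. There are at most $n^n$ clusterings. ∎

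The single cluster is one of these clusterings, so the lemma also controls the sum over all pairs.

We first add noise to the cross pairs of the gap instance of Chawla et al. An LP solution can follow this noise pair by pair, whereas a clustering cannot.

**Theorem 9.** *The integrality gap of LP (1) on metric instances is at least $(15+6\sqrt{14})/31>1.208$.*

*Proof.* Let $a=1/\sqrt{14}$ and $\rho=(5a-1)/(2a)$. Then $1/4<a<1/3$ and $0<\rho<1$. Take two sides of $m$ vertices, and give every inner pair weight $2a$. Independently, give each cross pair weight $a$ with probability $\rho$, and weight $3a$ otherwise.

A triangle that meets both sides has weights $(2a,a,a)$, $(2a,a,3a)$ or $(2a,3a,3a)$. Every other triangle is equilateral. Hence the instance is always metric. Fix an outcome for which Lemma 8 holds for the indicators of weight $a$.

The mean weight of a cross pair is $3a-2a\rho=1-2a$. So, up to $o(m^2)$, every clustering has the cost given by (2) with $c=1-2a$ and $d=2a$, namely

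$$
2a\,m^2+(1-2a)N+(4a-1)(Y-X).
$$

A cluster with $p$ and $q$ vertices on the two sides contributes

$$
\binom p2+\binom q2-pq=\frac{(p-q)^2-(p+q)}2
$$

to $Y-X$. Thus $Y-X\ge-m$. Since $4a>1$, it follows that $OPT\ge m^2-o(m^2)$.

The vector $x_{ij}=w_{ij}/(3a)$ is feasible for LP (1). It pays $(1+a)/3$, $(2-2a)/3$ and $1-3a$ on pairs of weight $a$, $2a$ and $3a$, respectively. Therefore

$$
\frac{LP}{m^2}\le\frac{2-2a}3+\rho\,\frac{1+a}3+(1-\rho)(1-3a)+o(1)
=\frac{14a+1/a-5}{3}+o(1).
$$

The main term equals $(2\sqrt{14}-5)/3$, and its reciprocal is $(15+6\sqrt{14})/31$. ∎

Another route to a better factor is to keep the majority graph of Ailon et al. and replace pivoting by a stronger algorithm for unweighted instances. This route cannot reach $3/2$ either.

**Theorem 10.** *Consider a randomized algorithm whose output distribution depends only on the majority graph. Its approximation factor on metric instances is at least $(5+4\sqrt2)/7>1.522$.*

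*Proof.* Let $\rho=2-\sqrt2$ and $M=\binom n2$. Include each pair as an edge independently with probability $\rho$, and fix a resulting graph $H$ that satisfies Lemma 8.

Give weight $y$ to the edges of $H$ and weight $z$ to the other pairs, where $y<1/2<z\le2y$. The instance is metric, and its majority graph is $H$. Put $\omega=\rho y+(1-\rho)z$. By Lemma 8, a clustering that keeps $qM$ pairs together costs

$$
\big(1-\omega+q(2\omega-1)\big)M+o(n^2), \tag{7}
$$

where the error is uniform over all clusterings.

Let $q$ now be the expected fraction of pairs that the algorithm keeps together when it sees $H$. Then (7) is its expected cost, and $q$ does not depend on $y$ or $z$. We use two choices of weights, with a small $\delta>0$.

- For $(y,z)=(\frac14+\delta,\frac12+\delta)$, we have $\omega=\sqrt2/4+O(\delta)$. Comparison with the single cluster gives a ratio of at least $1+(2\sqrt2-2)(1-q)-O(\delta)-o(1)$.
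- For $(y,z)=(\frac12-\delta,1-2\delta)$, we have $\omega=\sqrt2/2+O(\delta)$. Comparison with singletons gives a ratio of at least $1+\sqrt2\,q-O(\delta)-o(1)$.

If the approximation factor is $1+\beta$, then

$$
1=(1-q)+q\le\beta\Big(\frac1{2\sqrt2-2}+\frac1{\sqrt2}\Big)+O(\delta)+o(1).
$$

The coefficient of $\beta$ is $(2\sqrt2+1)/2$. Letting $n\to\infty$ and $\delta\to0$ gives $\beta\ge(4\sqrt2-2)/7$. ∎

## 6 Conclusion

On metric instances, no rounding function and no analysis can reduce the factor 1.6 of QuickCluster below 1.51. To reach $3/2$, one has to change the algorithm. Optimal pivots alone leave a factor above 1.46, and drawing a new rounding function from a fixed distribution in each step leaves a factor above 1.39. An algorithm that uses only the majority graph cannot reach $3/2$ at all.

The exact constants remain open. The best factor of QuickCluster lies in $[1.51,1.6]$, the integrality gap of LP (1) lies in $[1.208,1.5]$, and the best factor attainable from the majority graph lies in $[1.522,2]$. Our bounds concern general metric instances, and we do not claim them for the subclass that arises from Clustering Aggregation.

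## A Appendix: Numerical values used in Theorems 3 and 6

Table 2 substitutes the parameters into the formulas of the four cases. In every column, the minimum in $R_1$ is attained at $\gamma_1$, and the minimum in $R_2$ is attained at $t_0$. Rows marked $\ge$ give lower bounds, and the other rows are exact.

**Table 2.** Parameters and resulting ratios.

| | Theorem 3, part 1 | Theorem 3, part 2 | Theorem 6 |
|---|---|---|---|
| $\theta$ | 0.476 | 0.46 | 0.49 |
| $\gamma_1$ | 0.346 | 0.333 | 0.324 |
| $\gamma_2$ | 0.7 | 0.7 | 0.69 |
| $t_0$ | 0.013 | 0.024 | 0.005 |
| $\gamma_1(2-2\theta-\gamma_1)$ | 0.242892 | 0.248751 | 0.225504 |
| $\gamma_2(2-2\theta-\gamma_2)$ | 0.2436 | 0.266 | 0.2277 |
| $t_0(4\theta-t_0)$ | 0.024583 | 0.043584 | 0.009775 |
| $4\theta-1$ | 0.904 | 0.84 | 0.96 |
| $y\ge$ | 0.3247 | 0.3295 | 0.2552 |
| $\kappa\ge$ | 0.8649 | 0.8948 | 0.7748 |
| denominator of $R_4$ | 0.572 | 0.58 | 0.53 |
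| $R_1\ge$ | 1.5102 | 1.5407 | 1.4602 |
| $R_2\ge$ | 1.5121 | 1.5448 | 1.4887 |
| $R_3\ge$ | 1.5137 | 1.5478 | 1.4787 |
| $R_4\ge$ | 1.5120 | 1.5427 | 1.4618 |
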